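# Convergence of stochastic approximation algorithms with unbounded estimating functions and vanishing increments

Claude

*Autonomous unpublished manuscript*

We study stochastic approximation (SA) for estimating equations whose terms may be discontinuous and locally unbounded. The estimating functions are negative gradients of finitely many losses, each a sufficiently smooth function of a continuous subanalytic map. Under the Robbins–Monro conditions on the gains, we prove that the objective converges and all limit points are stationary on almost every run that stays in a compact set, uses generalized gradients and has increments tending to zero. No rate is required of the increments, no lower bound is placed on the Hölder exponent of the losses, and the noise need not have a density. The condition on the increments cannot be omitted. The result applies to exponential power mixtures with arbitrary positive shape parameters.

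*Keywords and Phrases:* stochastic approximation, M-estimator, non-Lipschitz objective, subanalytic function, exponential power mixture.

## 1 Introduction

Given observations $X_1,\dots,X_N\in\mathbb R^p$, an M-estimate of $\theta\in\mathbb R^d$ is usually sought among the solutions of

$$h(\theta):=\frac1N\sum_{i=1}^N H(\theta,X_i)=0,\tag{1}$$

where $H(\cdot,X_i)$ is the negative gradient of a loss $v_i$. The SA algorithm uses one randomly drawn term of (1) per iteration. Zhang and Liang (2008, Theorem 1) treat its convergence for bounded, almost everywhere continuous estimating functions. Their conclusion concerns an event $\Xi$ on which the iterates remain in a closed set containing no irregular point. Their application, the exponential power mixture, is restricted to shapes of at least one. For smaller shapes the score is unbounded, and the likelihood has cusps that attract the iterates.

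For locally Lipschitz objectives, irregular points can be handled by differential inclusions; see Benaïm, Hofbauer and Sorin (2005) and Majewski, Miasojedow and Moulines (2018). The closest result to ours is that of Davis *et al.* (2020), who prove stationarity of the limit points of bounded runs for locally Lipschitz definable objectives. Bolte and Pauwels (2021) and Traoré (2026) allow other generalized gradients. Lai and Song (2025) and Chzhen and Schechtman (2026) study convergence of subgradient sequences and rates. All these results need a locally bounded mean field, which makes the drift in one step proportional to the gain.

Without local boundedness, a step may be arbitrarily long compared with its gain. The second-order errors of such steps could then outweigh the drift, even when the steps tend to zero. We show that this cannot happen for subanalytic singularities. The main new ingredient is the deterministic inequality

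$$\sum_n \ell_n^2\log(1/\ell_n)\le C\Big(1+\sum_n\gamma_n\Big)$$

for sufficiently short gradient steps in a compact set, with lengths $\ell_n$ and gains $\gamma_n$. For the losses described in section 2, it lets us replace both the boundedness of $H$ and the separation from irregular points by the condition $\theta_{n+1}-\theta_n\to0$, which every convergent run satisfies.

Section 2 describes the algorithm, and section 3 gives the convergence theorem. Exponential power mixtures are treated in section 4. Section 5 gives gains that enforce the condition on the increments, and section 6 discusses limitations. The geometric lemmas are proved in the last section.

## 2 A stochastic approximation algorithm with unbounded estimating functions

Let $\Theta\subset\mathbb R^d$ be open. We consider losses of the form

$$v_i=F_i\circ w,\qquad v=\frac1N\sum_{i=1}^N v_i,\tag{2}$$

where $w:\Theta\to\mathbb R^q$ is continuous and subanalytic, and each $F_i$ is $C^d$ on an open set containing $w(\Theta)$. Every continuous semialgebraic or subanalytic loss has this form. Enlarging $w$, we assume that its first $d$ components are the coordinates of $\theta$.

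Let $U$ be the open dense set of points near which $w$ is $C^1$. Let $H(\cdot,X_i)$ be Borel functions on $\mathbb R^d$ that equal $-\nabla v_i$ on $U$. Write $\Theta_1$ for the set of $\theta\in\Theta$ at which $(H(\theta,X_i))_{i\le N}$ is a convex combination of finite limit points of $(-\nabla v_i(y))_{i\le N}$, as $y\to\theta$ in $U$. Thus $\Theta_1\supset U$ is the set on which $H$ is a generalized gradient. For locally Lipschitz losses, $H$ can be chosen so that $\Theta_1=\Theta$.

The algorithm, adapted to a filtration $(\mathcal F_n)$, is

$$\theta_{n+1}=\theta_n+\gamma_n\{H(\theta_n,Z_{n+1})+\eta_{n+1}\}.\tag{3}$$

The extra noise $\eta_{n+1}$ may be zero, as it is in Zhang and Liang (2008).

A *descent field* on an open ball $O\subset\Theta$ is a Lipschitz map $Y:O\to\mathbb R^d$ with $\langle Y,h\rangle\ge1$ on $O\cap U$. Taking limits and convex combinations extends this inequality to $O\cap\Theta_1$. The stationary set is

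$$E_*=\{\theta\in\Theta:\text{ no ball about }\theta\text{ carries a descent field}\}.$$

Where $v$ is $C^1$, stationarity means $\nabla v(\theta)=0$. Where $v$ is locally Lipschitz, the separation theorem shows that it means that Clarke's generalized gradient contains zero.

In general, stationarity is more restrictive than being an equilibrium of the convexified mean field. For example, let $v(y,z)=y+|z-y^2|^{1/2}$. The convex hull of the values of $h$ near any point of the parabola $z=y^2$ is the whole plane. Yet $E_*$ is empty, because $-(1,2y)$ is a descent field.

## 3 A convergence theorem for the SA algorithm

In addition to (2), we assume the following.

**C1.** The gains $\gamma_n>0$ are $\mathcal F_n$-measurable, and $\sum\gamma_n^2<\infty$ almost surely.

**C2.** Given $\mathcal F_n$, the observation $Z_{n+1}$ is drawn uniformly from $X_1,\dots,X_N$. Moreover, $E(\eta_{n+1}\mid\mathcal F_n)=0$, and $E(|\eta_{n+1}|^2\mid\mathcal F_n)$ is bounded by a constant.

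Let $\Xi_*$ be the event on which

(i) $\sum\gamma_n=\infty$;

(ii) for some compact $Q\subset\Theta$, we have $\theta_n\in Q\cap\Theta_1$ for all large $n$;

(iii) $\theta_{n+1}-\theta_n\to0$.

**Theorem 1.** *Assume (2), C1 and C2. Almost surely on $\Xi_*$, the sequence $v(\theta_n)$ converges and*

$$\lim_{n\to\infty}d(\theta_n,E_*)=0.$$

On $\Xi_*$ the set of limit points is connected. Hence, if $E_*$ is totally disconnected, almost every run satisfying (i) and (ii) converges to a stationary point *if and only if* it satisfies (iii).

Condition (iii) is automatic when $H$ is locally bounded, but cannot be omitted in general. Take $d=N=1$, $v=2|\theta|^{1/2}$ and $\eta_n=0$. For $k=1,2,\dots$, descend from $|\theta|=1$ to $|\theta|=4^{-k}$ with gains at most $2^{-k}$; their sum lies in $[1/2,1]$. Then use the gain $2^{-k}(1+4^{-k})$, which returns the iterate to $|\theta|=1$. Conditions C1, C2, (i) and (ii) hold, but the non-stationary points $\pm1$ recur.

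The proof rests on a deterministic result. Call a set or map *definable* if it is globally subanalytic. Let $w:\mathbb R^d\to\mathbb R^q$ be continuous and definable, with the coordinates as its first $d$ components. We say that a step $\Delta$ from $x$ has *cost* $c\ge0$ if

$$|\langle Y(x),\Delta\rangle|\le c\limsup_{U\ni y\to x}|Dw(y)Y(y)|\tag{4}$$

for every field $Y$ that is continuous near $x$ and makes the upper limit finite. For example, if $x\in U$, the step $Dw(x)^{\mathsf T}a$ has cost $|a|$, however long it is.

**Theorem 2.** *For such a map $w$ and any ball $B$, there are $C,\delta>0$ and $\kappa\in(0,1]$ with the following properties. Let $(x_n)$ be a finite sequence in $B$, of diameter $D$, whose steps $\Delta_n=x_{n+1}-x_n$ have lengths $\ell_n$ and costs $c_n$. Put $V=\sum\ell_n^2$ and $W=\sum c_n$.*

*(a) If $\ell_n\le\delta$ for all $n$, then $\sum\ell_n^2\log(1/\ell_n)\le C(1+W)$.*

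*(b) We have $D^2\le C(V+D^\kappa W)$. For every Lipschitz field $Y$ on a convex set containing the sequence,*

$$\Big|\sum\langle Y(x_n)-Y(x_0),\Delta_n\rangle\Big|\le C\operatorname{Lip}(Y)(V+D^\kappa W).$$

Theorem 2 is proved in section 7, as is Lemma 2, which we also use below. The use of limit curves, stratification and Sard's theorem follows Benaïm *et al.* (2005) and Davis *et al.* (2020).

*Proof of Theorem 1.* By countability, we may fix $Q$ in (ii) to be a finite union of closed balls in $\Theta$. Multiply the last $q-d$ components of $w$ by a semialgebraic $C^1$ function that has compact support in $\Theta$ and equals one near $Q$. Then $w$ is definable on $\mathbb R^d$ and unchanged near $Q$. We work on $\Xi_*$, discard countably many null sets, and put $t_n=\sum_{k<n}\gamma_k$.

*Step 1: limit curves.* By (2) and the definition of $\Theta_1$, for large $n$ the $n$th step has cost $c_n=C\gamma_n(1+|\eta_{n+1}|)$. By C1 and C2, the martingale

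$$\sum\gamma_n\{|\eta_{n+1}|-E(|\eta_{n+1}|\mid\mathcal F_n)\}$$

converges, and $\sum\gamma_n^2|\eta_{n+1}|^2<\infty$.

Consider stretches $\theta_k,\dots,\theta_l$ with $t_l-t_k\le2$. As $k\to\infty$, uniformly in $l$,

$$W\le C(t_l-t_k)+o(1),\qquad V=o(1),\qquad D\le C(t_l-t_k)^{1/(2-\kappa)}+o(1).\tag{5}$$

The second assertion follows from Theorem 2(a) and (iii), and the third from Theorem 2(b).

Interpolate the points $(t_n,\theta_n)$ linearly. By (5), the shifts of this path by any sequence $t_{n_k}\to\infty$ have a locally uniformly convergent subsequence. We call its limit $z:[0,\infty)\to Q$ a *limit curve*.

*Step 2: motion along strata.* Take the closed sets $A_j$ and manifolds $M_j=A_j\setminus A_{j-1}$ of Lemma 2. Write $\nabla_jv$ for the gradient of $v|_{M_j}$. We claim that, if $z(s)\in M_j$, then

$$z(t)=z(s)-(t-s)\nabla_jv(z(s))+o(|t-s|)\quad\text{as }t\to s\text{ with }z(t)\in M_j.\tag{6}$$

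Fix a rational $\varepsilon>0$, a point $x\in Q\cap M_j$ and an orthonormal basis of $T_xM_j$. Lemma 2 and the chain rule give a ball $O$ about $x$ and, for each basis vector $e$, a Lipschitz field $Y$ on $O$ such that $|Y-e|\le\varepsilon$ and, on $O\cap\Theta_1$,

$$|\langle Y,h\rangle+\langle e,\nabla_jv(x)\rangle|\le\varepsilon,\qquad \max_i|\langle Y,H(\cdot,X_i)\rangle|\le C_Y.$$

Shrink $O$ so that $\nabla_jv$ and the tangent projection vary by at most $\varepsilon$ on $O\cap M_j$. Countably many such balls cover $Q\cap M_j$. For each of their fields, the martingale

$$\sum\gamma_n\langle Y(\theta_n),H(\theta_n,Z_{n+1})-h(\theta_n)+\eta_{n+1}\rangle\mathbf 1\{\theta_n\in O\cap\Theta_1\}$$

converges almost surely.

Suppose $z(s)\in O\cap M_j$. Applying Theorem 2(b) and (5), and passing to the limit, we obtain for $t$ near $s$

$$|\langle e,z(t)-z(s)+(t-s)\nabla_jv(x)\rangle|\le\varepsilon|z(t)-z(s)|+\varepsilon|t-s|+C_Y|t-s|^{2/(2-\kappa)}.$$

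If also $z(t)\in M_j$, the component of $z(t)-z(s)$ normal to $T_xM_j$ is at most $(\varepsilon+o(1))|z(t)-z(s)|$. Since $\varepsilon$ is arbitrary and $2/(2-\kappa)>1$, (6) follows.

*Step 3: descent.* We show that $v\circ z$ is non-increasing. Let $E$ be the relatively closed set of $t>0$ having no neighbourhood on which this is true, and suppose $E\ne\emptyset$. Choose the least $j$ with $z(E)\subset A_j$. There is an open interval $J$ that meets $E$ and satisfies $z(E\cap J)\subset M_j$.

For $s\in E\cap J$ and $t>s$ in $J$, put $t'=\max(E\cap[s,t])$. Since $v\circ z$ is non-increasing on $[t',t]$, (6) gives

$$v(z(t))-v(z(s))\le v(z(t'))-v(z(s))\le o(t-s).$$

The upper right Dini derivative of the continuous function $v\circ z$ is therefore non-positive throughout $J$. So $v\circ z$ is non-increasing on $J$, a contradiction.

Next suppose that $v\circ z$ is constant. Choose the least $j$ such that $z$ lies in $A_j$. The set of times with $z(t)\in M_j$ is non-empty and relatively open. On it, (6) gives $\dot z=-\nabla_jv(z)$ and $(v\circ z)'=-|\nabla_jv(z)|^2$, so $z$ is locally constant there. By connectedness, $z$ is constant on $[0,\infty)$, and its value is a critical point of $v|_{M_j}$.

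*Step 4: convergence of the objective.* By Sard's theorem, the values of $v$ at the critical points in $Q$ of the functions $v|_{M_j}$ form a null set. Suppose $v(\theta_n)$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c$ outside this null set. There are $n_k<n_k'$ tending to infinity such that

$$v(\theta_{n_k})<c,\qquad v(\theta_n)\ge c\ \ (n_k<n\le n_k'),\qquad v(\theta_{n_k'})>c'.$$

A limit curve along $n_k$ has $v(z(0))=c$, by (iii). Monotonicity of $v\circ z$ forces $t_{n_k'}-t_{n_k}\to\infty$ along the chosen subsequence, and hence $v\circ z\equiv c$. Step 3 makes $c$ a critical value, a contradiction. Thus $v(\theta_n)$ converges, and every limit curve is constant.

*Step 5: stationarity.* Put $G_n=\max_i|H(\theta_n,X_i)|$. By (iii), $\gamma_nH(\theta_n,Z_{n+1})\to0$. A maximizing observation is drawn with conditional probability at least $1/N$, so the conditional Borel–Cantelli lemma gives $\gamma_nG_n\to0$.

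Cover $Q\setminus E_*$ by countably many open balls $O'$ whose concentric doubles $O$ carry descent fields $Y$, and fix one of them. Open a window of indices whenever $\theta_n\in O'$ and no window is open. Close it when its gains first sum to at least one. Let $I_n$ be the $\mathcal F_n$-measurable indicator that $n$ is in a window, $\theta_n\in O\cap\Theta_1$ and $\gamma_nG_n\sup|Y|\le1/2$. When $I_n=1$, put $R_n=\gamma_n\langle Y(\theta_n),H(\theta_n,Z_{n+1})\rangle$.

Since $\exp(-x-x^2)\le1-x$ for $|x|\le1/2$, the process

$$\exp\sum_{k<n}I_k(\gamma_k-R_k-R_k^2)$$

is a positive supermartingale. It is therefore almost surely bounded.

Suppose there are infinitely many windows. Their diameters tend to zero, because limit curves are constant, so $I_n=1$ throughout every late window. Over such a window, $\sum R_n^2=o(1)$ by (5). Also $\sum R_n=o(1)$, by Theorem 2(b) and the convergence of $\sum I_n\gamma_n\langle Y(\theta_n),\eta_{n+1}\rangle$. Each late window thus adds at least $1-o(1)$ to the exponent, which is impossible. Hence $O'$ is visited finitely often, and all limit points lie in $E_*$. □

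## 4 Estimation of exponential power mixtures

Consider the model of Zhang and Liang (2008),

$$f(x\mid\theta)=\sum_k\omega_k\frac{\beta_k\Gamma(p/2)}{2\pi^{p/2}\lambda_k^p\Gamma(p/\beta_k)}\exp\{-(|x-\mu_k|/\lambda_k)^{\beta_k}\}.$$

Here $\theta\in\mathbb R^d$ consists of the $\mu_k$, $\log\lambda_k$, $\log\beta_k$ and the log-odds of the weights. Put $v_i=-\log f(X_i\mid\theta)$.

Fix $b>0$ and an integer $s>d/b$. On $\Theta=\{\min_k\beta_k>b\}$, let $w$ consist of $\theta$ and the semialgebraic functions $|X_i-\mu_k|^{1/s}$. Since $(a,\beta)\mapsto|a|^{s\beta}$ is $C^d$ for $s\beta>d$, the losses have the form (2).

At a point of $E_*$, the likelihood equations hold for all scales, shapes and weights, and for each centre that is not an observation. Indeed, the corresponding partial derivatives of $v$ are continuous nearby, and a non-zero one would give a constant descent field.

**Corollary 1.** *Let $\gamma_n=a/\max(n_0,n)$ with $a,n_0>0$. In each of the following cases, almost surely on the stated event, the log-likelihood converges and $d(\theta_n,E_*)\to0$.*

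*(a) We have $\eta_n=0$. The event is that $(\theta_n)$ is bounded, its increments tend to zero, and for large $n$ no centre equals an observation.*

*(b) The $\eta_{n+1}$ are $N(0,\sigma^2I)$ with $\sigma>0$, independent of $(\mathcal F_n,Z_{n+1})$. The event is that $(\theta_n)$ is bounded and $\liminf_n\min_k\beta_k^{(n)}>1/(p+1)$.*

*Proof.* For (a), apply Theorem 1 for each rational $b>0$.

For (b), fix a rational $b\in(1/(p+1),1)$. On a compact set where all $\beta_k\ge b$,

$$|H(\theta,X_i)|\le C\big(1+\max_k|X_i-\mu_k|^{b-1}\big).$$

The Gaussian noise gives $P(|X_i-\mu_k^{(n)}|\le r)\le C(r/\gamma_n)^p$. Hence, for each $\varepsilon>0$,

$$P\big(\gamma_n|X_i-\mu_k^{(n)}|^{b-1}>\varepsilon\big)\le C_\varepsilon\gamma_n^{pb/(1-b)}.$$

The right side is summable, so (iii) holds almost surely on runs that eventually stay in that compact set. Also $\theta_n\in U$ almost surely for those $n\ge1$ with $\theta_n\in\Theta$. Theorem 1 applies. □

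In both cases the centres may converge to observations at which the score is unbounded.

## 5 An application to safeguarded gains

Conditions (i) and (iii) can be enforced for every objective of the form (2), at the price of computing $G_n=\max_i|H(\theta_n,X_i)|$.

**Corollary 2.** *Assume (2) and C2, with $\eta_n=0$. Let $a_n,\delta_n>0$ be deterministic, with*

$$\sum a_n^2<\infty,\qquad\delta_n\to0,\qquad\sum\min(a_n,\delta_n^2)=\infty.$$

*For $\gamma_n=\min(a_n,\delta_n/G_n)$, the conclusions of Theorem 1 hold almost surely on the event (ii).*

*Proof.* Condition C1 holds, and $\ell_n=|\theta_{n+1}-\theta_n|\le\delta_n$. If (ii) holds and $\sum\gamma_n<\infty$, Theorem 2(a) gives $\sum\ell_n^2<\infty$. As the $\ell_n$ are uniformly bounded, $\sum E(\ell_n^2\mid\mathcal F_n)<\infty$ almost surely on that event. But for every $n$, either $\gamma_n=a_n$ or $E(\ell_n^2\mid\mathcal F_n)\ge\delta_n^2/N$. This contradicts the divergence assumption, so (i) holds. □

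## 6 Discussion

For losses of the form (2), the only additional obstacle created by unbounded estimating functions is the recurrence of steps whose lengths do not tend to zero. The strength of the singularities does not matter, nor does the way in which the singular sets meet.

Assumption (2) is not made by Zhang and Liang (2008), and it does not include every o-minimal objective allowed by Davis *et al.* (2020) in the Lipschitz case. Boundedness of the iterates is assumed, not proved. When $E_*$ contains a continuum, we do not claim convergence to a single point.

## 7 Geometric lemmas and proof of Theorem 2

Definable sets are closed under first-order definitions, and admit $C^d$ cell decomposition and definable choice. Definable functions of one variable have Puiseux expansions. Continuous definable maps are Hölder continuous on compact sets. See van den Dries and Miller (1996). We also use the following two theorems, with $m=2^d$ throughout.

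**Lipschitz selection** (Fefferman and Shvartsman, 2018, Theorem 1.1). Assign a non-empty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $m$ points has a selection with Lipschitz constant at most $a$, then the whole space has one with constant at most $C_da$. Here $C_d\ge1$ depends only on $d$.

**Uniformization** (Hironaka; see Bierstone and Milman, 1988, Theorem 0.1 and Corollary 4.9). A compact subanalytic set is the image of a compact real analytic manifold under an analytic map. The map can be chosen so that each of its components is, in suitable local coordinates common to all of them, either zero or a monomial times a non-vanishing analytic function.

Lipschitz fields tangent to strata go back to Mostowski (1985) and Parusiński (1994), and Parusiński and Rainer (2023) study definable Lipschitz selections. We construct the fields we need by combining selection with the classical wing argument of stratification theory. Theorem 2(b) is related to estimates of Kirchheim, Kopecká and Müller (2009) for successive projections onto linear subspaces.

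### 7.1 Tangent fields

The first lemma is standard.

**Lemma 1.** *Let $g(\sigma,t)$ be a definable map on $(0,1)^2$. For all but finitely many $\sigma$, the derivative $\partial_\sigma g(\sigma,t)$ exists for small $t$ and is $O(|g(\sigma,t)|)$ as $t\to0$.*

*Proof.* We may take $g$ scalar. The exceptional set is definable, so if it is infinite it contains an interval. Over a subinterval $J$ there is then a rectangle $J\times(0,t_0)$ on which $g$ is $C^1$ and non-zero, and $\partial_\sigma\log|g|$ has constant sign.

For each $\sigma\in J$ this derivative is unbounded, so its modulus exceeds $t^{-1/k}$ for some integer $k$ and all small $t$. One $k$ serves infinitely many $\sigma$, and hence serves on a smaller rectangle of the same form. Integrating, we find that some ratio $|g(\sigma_1,t)/g(\sigma_2,t)|$ exceeds $\exp(ct^{-1/k})$ with $c>0$. This contradicts its Puiseux expansion. □

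**Lemma 2.** *There are closed sets $\mathbb R^d=A_d\supset\dots\supset A_{-1}=\emptyset$ such that each $M_j=A_j\setminus A_{j-1}$ is empty or a $j$-dimensional $C^d$ submanifold on which $w$ is $C^d$. Moreover, for $x\in M_j$, $e\in T_xM_j$ and $\varepsilon>0$, there is a Lipschitz field $Y$ on a ball $O$ about $x$ with*

$$|Dw(y)Y(y)-D(w|_{M_j})(x)e|\le\varepsilon,\qquad y\in O\cap U.$$

*In particular, $|Y-e|\le\varepsilon$ on $O$.*

*Proof.* Let $M$ be a definable $C^d$ manifold on which $w$ is $C^d$. Call $e\in T_xM$ *good* if, for every $\varepsilon>0$, there is $t>0$ such that any $m$ points $x_i\in U$ within distance $t$ of $x$ carry vectors $y_i$ with

$$|y_i-y_l|\le|x_i-x_l|/t,\qquad|Dw(x_i)y_i-D(w|_M)(x)e|\le\varepsilon.$$

This is a definable condition, and the good vectors at $x$ form a linear space. For a good vector, Lipschitz selection and extension by continuity give the required $Y$.

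Suppose that the points having a bad vector form a set of full dimension in $M$. In a definable chart, some coordinate vector is then bad on an open set. So there is a definable $C^1$ curve $x(\sigma)$ in $M$ all of whose velocities are bad. Choose definably $\varepsilon(\sigma)$ and witnesses $x_i(\sigma,t)$. Apply Lemma 1 to $x_i$, $x_i-x_l$ and $w(x_i)-w(x(\sigma))$. For generic $\sigma$ and small $t$, the vectors $y_i=\partial_\sigma x_i$ satisfy the displayed inequalities, a contradiction.

Now start from $A_d=\mathbb R^d$. Given $A_j$, let $M$ be the set of its points near which it is a $j$-dimensional $C^d$ manifold on which $w$ is $C^d$. Let $A_{j-1}$ be the closure of the union of $A_j\setminus M$ and the points of $M$ having a bad vector. Its dimension is less than $j$. □

Let $f$ be a continuous definable map, $C^1$ on an open dense definable set $U_f$, and fix a closed ball. Let $\mathcal Y_f$ be the class of fields on that ball satisfying

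$$|Y|\le1,\qquad\operatorname{Lip}(Y)\le1,\qquad|Df\,Y|\le1\ \text{ on }U_f.\tag{7}$$

Put $K(x)=\{Y(x):Y\in\mathcal Y_f\}$. This set is compact, convex and symmetric, and $K(x)\subset K(y)+|x-y|\mathbb B$, where $\mathbb B$ is the closed unit ball.

Call $e$ *extendable at $x$* if, for any $m$ points of the ball, some field defined on these points and $x$ satisfies (7) and equals $e$ at $x$. This is a definable condition. By Lipschitz selection,

$$e\text{ extendable at }x\ \Longrightarrow\ e\in C_dK(x).\tag{8}$$

Define the widths $\rho_1\ge\dots\ge\rho_d$ by

$$\rho_k(x)=\min_{\dim T=k-1}\ \max_{e\in K(x)}d(e,T),$$

where $T$ ranges over linear subspaces. They are 1-Lipschitz. John's ellipsoid theorem gives an orthonormal basis $b_k=b_k(x)$ such that

$$d^{-1/2}\rho_k(x)b_k\in K(x),\qquad|\langle e,b_k\rangle|\le d^{1/2}\rho_k(x)\quad(e\in K(x)).\tag{9}$$

In proving Theorem 2 we may enlarge $B$ and dilate, which changes only the constants. So assume that the sequence lies in the interior of a closed ball $B$ of diameter $1/3$. Choose a rational $\kappa\in(0,1]$ such that $w$ is $\kappa$-Hölder within distance 2 of $B$. The maps

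$$f(u)=R^{-\kappa}\{w(a+Ru)-w(a)\},\qquad|u|\le2,\tag{10}$$

with $a\in B$, $0<R\le1$ and $U_f=(U-a)/R$, form a uniformly bounded definable family.

**Lemma 3.** *There is $A\ge1$ such that the following holds for every map (10). Let $P$ be a connected subset of its domain, contained in a ball of radius $r\le1$. Let $\nu$ be a unit vector for which the interval $\langle\nu,P\rangle$ has length at least $r/2$. Then there are $y\in P$ and $e\in AK(y)$ with $|e|\le Ar$ and $\langle\nu,e\rangle=r$.*

*Proof.* Suppose not. By (8), for every $t\in(0,1)$ there are $f,x,r,\nu,c$ with the following property. For each $\sigma\in(0,1/2)$, there is a point $y$ of the domain with $|y-x|\le r$ and $\langle\nu,y\rangle=c+\sigma r$, at which no vector $e$ satisfies

$$|e|\le r/t,\qquad\langle\nu,e\rangle=r,\qquad te\text{ is extendable at }y.$$

This property is definable. So choose $f,x,r,\nu,c$ definably in $t$, and $y$ definably in $(\sigma,t)$.

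By Lemma 1 applied to $y-x$, the vector $e=\partial_\sigma y$ satisfies the first two conditions for generic $\sigma$ and small $t$. Choose definable points $x_1,\dots,x_m$ witnessing the failure of the third, and put $x_0=y$. Apply Lemma 1 to $x_i$, $x_i-x_l$ and $f(x_i)$, recalling that $x_i$ and $f$ are bounded. For generic $\sigma$ and small $t$, the vectors $t\,\partial_\sigma x_i$ satisfy (7) on $x_0,\dots,x_m$. This contradicts the choice of witnesses. □

### 7.2 A sum over scales

Delete zero steps, and let $x(s)$ be the polygon with $x(n)=x_n$. Regard $V$ and $W$ as measures with densities $\ell_n^2$ and $c_n$ on $[n,n+1]$. For a parameter interval $I$, let $x_I$ be the initial point and $D(I)$ the diameter of its arc.

Every non-degenerate $I$ splits into finitely many *children* with diameters in $[D(I)/4,D(I)/2]$: cut off pieces of diameter $D(I)/4$ until the remainder has diameter at most $D(I)/2$. Repeating this from the whole parameter interval gives a tree. Put

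$$S(I)=\sum_{J\subset I}D(J)^2,$$

the sum running over $I$ and its descendants. It is finite, because the $k$th generation contributes at most $2^{-k}D(I)$ times the length of the arc.

For a Lipschitz field $Y$, telescope $Y(x(s))-Y(x_I)$ along the nodes containing $s$, in the manner of Young (1936). The term belonging to $J$ is constant on $J$ and has norm at most $4\operatorname{Lip}(Y)D(J)$. Therefore

$$\Big|\int_a^b\langle Y(x(s))-Y(x_I),dx(s)\rangle\Big|\le4\operatorname{Lip}(Y)S(I),\qquad[a,b]\subset I.\tag{11}$$

**Lemma 4.** *Every node satisfies $S(I)\le C\{V(I)+D(I)^\kappa W(I)\}$.*

*Proof.* First consider a map (10) and a polygon of diameter one starting at the origin. Let $\Lambda$ be the measure with density $\max_{e\in K(x(s))}\langle e,\dot x(s)\rangle$. We prove that $S\le C\Lambda$ for the whole polygon, with $C$ independent of the map. By (11), every chord $u$ of a node $I$ satisfies

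$$|\langle e,u\rangle|\le\Lambda(I)+4S(I),\qquad e\in K(x_I).\tag{12}$$

Fix a small $\tau\le1/2$. The *level* of a node $I$ of diameter $r$ is the number of $k$ with $\rho_k(x_I)\ge r/\tau$. Since the widths are 1-Lipschitz, levels do not decrease on passing to descendants. Let $S_j$ be the sum of $D(I)^2$ over nodes of level at least $j$, so that $S_{d+1}=0$.

Take a node $I$ of level $j$, with a chord $u$ of length $r=D(I)$. Let $T$ be the span of $b_1(x_I),\dots,b_j(x_I)$. There are two cases.

*Case 1: the projection of $u$ on $T$ has length at least $r/2$.* By (9) and (12),

$$r^2\le C\frac r{\rho_j(x_I)}\{\Lambda(I)+S(I)\}.$$

Among the nodes of level $j$ containing a given $s$, the numbers $\rho_j(x_I)$ are within a factor two of $\rho_j(x(s))$. The ratios $r/\rho_j(x_I)$ therefore sum to at most $C\tau$. All nodes of level $j$ in this case contribute at most $C\tau(\Lambda+S_j)$, where $C$ depends only on $d$.

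*Case 2: the projection is shorter.* Then $\langle\nu,u\rangle\ge r/2$ for a unit vector $\nu\perp T$. Lemma 3 gives a point $y$ of the arc and a vector of $K(y)$ with norm at most $r$ and $\nu$-component $r/A$. By (9) and the Lipschitz property of $K$, the set $K(y)$ also contains vectors $r\{b_k(x_I)+O(\tau)\}$ for $k\le j$. If $\tau$ is small in terms of $A$ and $d$, the symmetric convex hull of these $j+1$ vectors contains a $(j+1)$-dimensional ball of radius $cr$, where $c=c(A,d)\in(0,1]$. Thus $\rho_{j+1}(y)\ge cr$.

Some descendant $J$ whose arc contains $y$ has $c\tau r/8\le D(J)\le c\tau r/2$. Its level is at least $j+1$. Charge $r^2$ to $J$. Diameters decrease geometrically along a branch, so $J$ receives at most $C\tau^{-2}D(J)^2$ in total.

Combining the cases,

$$S_j\le C\tau(\Lambda+S_j)+(1+C\tau^{-2})S_{j+1}.$$

Fix $\tau$ small enough to absorb $S_j$. Downward induction gives $S_0\le C\Lambda$.

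Now rescale a node $I$ of the original polygon by (10), with $a=x_I$ and $R=D(I)$. In the original coordinates, the fields in (7), multiplied by $R$, satisfy $|Y|\le R$, $\operatorname{Lip}(Y)\le1$ and $|Dw\,Y|\le R^\kappa$ within distance $2R$ of $x_I$. For $s\in I\cap[n,n+1]$,

$$|\langle Y(x(s)),\Delta_n\rangle|\le\ell_n^2+R^\kappa c_n.$$

If $\ell_n\ge R$, this follows from $|Y|\le R$. Otherwise $|x_n-x_I|<2R$, and it follows from (4) and the Lipschitz bound. Hence $R^2\Lambda\le V(I)+R^\kappa W(I)$, which proves the lemma. □

*Proof of Theorem 2(b).* Use $D^2\le S$, Lemma 4 and (11). The sum in the statement differs from the line integral by at most $\operatorname{Lip}(Y)V$. □

### 7.3 A field that expands short distances

From now on, $K$ and $\rho_k$ refer to $f=w$ on $B$. Put $L(r)=\log(1/r)$. On $(0,1/3]$ we have $L\ge1$, and $rL(r)$ is increasing and concave.

**Lemma 5.** *There is a continuous field $\xi$ on $B$, with $|\xi|\le C$ and with $|Dw\,\xi|\le C$ on $U\cap B$, such that for $|y-x|\le r\le1/3$ the remainder*

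$$e=\xi(y)-\xi(x)-L(r)(y-x)$$

*satisfies*

$$e\in C\{K(x)+r\mathbb B\},\qquad|e|\le CrL(r).\tag{13}$$

*Proof.* Put $M=m+(dm+1)m$. We first find $C_0$ such that any $M$ points $x_i\in B$ carry vectors $\zeta_i$ with

$$\begin{gathered}|\zeta_i|\le C_0,\qquad|Dw(x_i)\zeta_i|\le C_0\ \text{ if }x_i\in U,\\ |\zeta_i-\zeta_l-L(|x_i-x_l|)(x_i-x_l)|\le C_0|x_i-x_l|.\end{gathered}\tag{14}$$

Products of the form $0\cdot L(0)$ are read as zero.

Let $B'\supset B$ be a bounded open ball. On $(U\cap B')^M$, consider the map whose components are all the coordinates of $x_i$, $x_i-x_l$ and $w(x_i)$. Uniformize the closure of its image, and cover the resulting manifold by finitely many relatively compact charts. In each chart, every non-zero component has the form $g=a(u)\prod u_k^{n_k}$, with $a$ bounded away from zero.

The derivative of $g$ along the vector $\sum_ku_k\log(1/|u_k|)\,\partial_k$ is

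$$g\log(1/|g|)+O(|g|).$$

Push this vector forward to the points $x_i$, and call the result $(\zeta_i)$. The first two bounds in (14) follow because the components are bounded. The third follows because $|g|\log(r/|g|)\le r$ whenever $|g|\le r$. Points outside $U$ are handled by approximation and compactness.

Let $\mathcal G(x)$ be the compact convex set of vectors at $x$ that extend, subject to (14), to any $m$ further points. Fix $x_1,\dots,x_m$. For each set $P$ of $m$ points, consider the tuples $(\zeta_1,\dots,\zeta_m)\in\mathbb R^{dm}$ that extend to $\{x_1,\dots,x_m\}\cup P$ subject to (14). These form a compact convex set, and any $dm+1$ such sets intersect, by the choice of $M$. By Helly's theorem, they all intersect. Thus any $m$ points carry vectors $\zeta_i\in\mathcal G(x_i)$ satisfying (14).

Apply Lipschitz selection to $\mathcal G$, with the metric $|x-y|L(|x-y|)$. It gives $\xi(x)\in\mathcal G(x)$ with $|\xi(x)-\xi(y)|\le C|x-y|L(|x-y|)$. This proves the bounds on $\xi$ and the second part of (13).

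The logarithmic terms cancel when two solutions of (14) are subtracted. So the difference of two elements of $\mathcal G(x)$, divided by $2C_0$, is extendable at $x$. By (8),

$$\mathcal G(x)-\mathcal G(x)\subset CK(x).$$

Compare $\xi(x),\xi(y)$ with a pair in $\mathcal G(x)\times\mathcal G(y)$ satisfying (14), and use $K(y)\subset K(x)+r\mathbb B$. This gives the first part of (13), since replacing $L(|y-x|)$ by $L(r)$ changes the remainder by at most $r$. □

*Proof of Theorem 2(a).* We estimate $\int\langle\xi,dx\rangle$ along the polygon in two ways. Put $\Sigma=\sum\ell_n^2L(\ell_n)$.

For the lower bound, use (13) with $r=\ell_n$, together with (4). For $0\le s\le1$,

$$\langle\xi(x_n+s\Delta_n),\Delta_n\rangle=s\,\ell_n^2L(\ell_n)+O(\ell_n^2+c_n).$$

Hence

$$\int\langle\xi,dx\rangle\ge\tfrac12\Sigma-C(V+W).\tag{15}$$

For the upper bound, associate with each node $I=[a,b]$ the trapezoidal sum

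$$\Psi(I)=\tfrac12\langle\xi(x(a))+\xi(x(b)),\,x(b)-x(a)\rangle.$$

Let $r=D(I)$. For the affine field $y\mapsto\xi(x_I)+L(r)(y-x_I)$, trapezoidal sums and line integrals are increments of one quadratic function. So only the remainders (13), based at $x_I$, contribute to their differences within $I$.

Fields in $\mathcal Y_w$ satisfy $|\langle Y(x(s)),\Delta_n\rangle|\le\ell_n^2+c_n$ on the $n$th step. By (11) and Lemma 4, if $J$ is $I$ or a child of $I$, and $u$ is a chord of $J$, then

$$|\langle e,u\rangle|\le C(V+W)(J),\qquad e\in K(x_I)+r\mathbb B.\tag{16}$$

Call a node *straight* if it lies within one step, and *bent* otherwise. For a straight node, (13) and (16) give

$$\Big|\int_I\langle\xi,dx\rangle-\Psi(I)\Big|\le C(V+W)(I).$$

The maximal straight nodes therefore contribute a total error of at most $C(V+W)$.

For a bent node $I$, we bound $|\Psi(I)-\sum_J\Psi(J)|$, where $J$ runs over its children. Expand the remainders in the basis $b_k(x_I)$, and write $\rho_k=\rho_k(x_I)$. By (9) and (13), their $k$th coordinates are at most $C\min\{\rho_k+r,\,rL(r)\}$ in modulus. Fix $\varepsilon\in(0,1)$. For each $k$ there are three ranges.

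1. *$\rho_k\le2r$.* The contribution is at most $C\{D(I)^2+\sum_JD(J)^2\}$. By Lemma 4, the sum over all such nodes is at most $C(V+W)$.

2. *$2r<\rho_k\le\varepsilon rL(r)$.* Bounding chords by diameters and using Lemma 4, the contribution is at most
$$C\frac{\rho_k}rS(I)\le C\frac{\rho_k}r\{V(I)+r^\kappa W(I)\}.$$

3. *$\rho_k>\max\{2r,\varepsilon rL(r)\}$.* By (9) and (16), the contribution is at most
$$C\frac{rL(r)}{\rho_k}(V+W)(I).$$

To sum the last two bounds, fix a parameter $n+s$ with $0<s<1$. For nodes containing it in range 2 or 3, $\rho_k$ is within a factor two of $\rho_k(x(n+s))$. Both $r$ and $rL(r)$ decrease geometrically along a branch. In range 3, the coefficients therefore sum to at most $C/\varepsilon$.

A bent node containing $n+s$ contains an endpoint of that step, so $r\ge\ell_n\min(s,1-s)$. In range 2, it follows that

$$\sum\frac{\rho_k}r\le C\varepsilon L\big(\ell_n\min(s,1-s)\big),\qquad\sum\frac{\rho_k}r\,r^\kappa\le\sum r^\kappa L(r)\le C.$$

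Since $\int_0^1L(\ell_n\min(s,1-s))\,ds\le3L(\ell_n)$, the bent nodes contribute at most $C\varepsilon\Sigma+C\varepsilon^{-1}(V+W)$ in total.

Now telescope $\Psi$ down the tree, stopping at straight nodes. Each generation has at most as many bent nodes as the polygon has vertices, and their lengths tend to zero, so no further term remains. At the root, $|\Psi|\le C$. Together with (15), this gives

$$\tfrac12\Sigma\le C+C\varepsilon\Sigma+C\varepsilon^{-1}(V+W),$$

with $C$ independent of $\varepsilon$. Fixing $\varepsilon$ small yields $\Sigma\le C(1+V+W)$. Finally, $V\le\Sigma/L(\delta)$, so $V$ is absorbed when $\delta$ is small. □
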